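\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bx}{\breve{\mathbf{x}}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calZ}{\mathcal{Z}}

\title{A Short Convergence Proof for Networked $K$-Means}
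\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the \emph{networked $K$-means} ($NK$-means) algorithm of Kar and Swenson, in which agents on a graph cluster their joint data by exchanging only cluster centers. Kar and Swenson proved that the algorithm converges to a \emph{generalized Lloyd's minimum} of a penalized objective, and that these minima approach classical Lloyd's minima as the penalty parameter $\rho$ grows. We give short, self-contained proofs of both facts. The convergence proof combines two elementary inequalities for quadratic functions with one observation: the minimum cost of a clustering that is used infinitely often is at most the limiting cost. It follows that the steps shrink geometrically, so no boundedness, limit-point or local stability analysis is needed. The argument covers every weight $\alpha\in(0,1)$ and every way of breaking ties. We also give a short proof of the companion theorem on global minima, with a smaller constant.
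\end{abstract}

\section{Introduction}

Lloyd's algorithm for $K$-means clustering alternates between assigning each data point to a nearest center and moving each center to the mean of its cluster \citep{lloyd}. Its convergence is easy to prove, because the centers are optimized exactly and there are only finitely many partitions of the data.

When the data is spread over a network, no agent can compute the mean of a cluster on its own. For this setting, \citet{ks} proposed the $NK$-means algorithm. Each agent keeps its own $K$ centers and moves each of them part of the way towards an average of local data and neighboring centers. The centers typically move forever, ties may make the clusters change infinitely often, and clusters may be empty. The central theorem of \citet{ks} is that the whole sequence of centers nevertheless converges, and that its limit is a generalized Lloyd's minimum. In this paper we show that the finiteness of the set of partitions still gives a quick proof.

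\medskip
\noindent\textbf{Main Contributions}. We reprove, at full strength, the three theorems in Section~6 of \citet{ks}.

1. We prove the convergence theorem (Theorem~\ref{th:conv}) by showing directly that the step lengths are dominated by a geometric sequence. The entire proof is in Section~\ref{sec:conv}. It also yields an exponential rate, and it replaces the original condition on the weight $\alpha$, which involves the graph and the dataset sizes, by $0<\alpha<1$.

2. We prove that generalized Lloyd's minima approach Lloyd's minima as $\rho\to\infty$, and that their partitions are exactly Lloyd's partitions for large finite $\rho$ (Theorem~\ref{th:lloyd}). One passage to the limit gives both statements.

3. We derive the theorem on global minima (Theorem~\ref{th:global}) from a single inequality between the centralized and penalized costs. For $M$ agents, the resulting bound on the optimality gap is smaller than the original by a factor of $8\sqrt{M}$.

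\medskip
\noindent\textbf{Related Work}.
The convergence proof in \citet[Section~8]{ks} has six stages: descent of the cost, boundedness of the iterates, upper hemicontinuity of the optimal clusterings, identification of limit points, identification of the clusterings used near a limit point, and a local stability lemma that traps the iterates near such a point. The work \citep{armacki22} follows this outline for centralized gradient clustering with smooth convex losses. The work \citep{armacki24} treats such losses over networks and points out that $NK$-means is a first-order method; see also \citep{armacki26}. Of the six stages we keep only the first. Our argument uses the quadratic form of the $K$-means loss, and we do not claim to recover those results for general losses.

Iterations that switch among finitely many maps have also been studied abstractly. Local convergence for unions of paracontracting or averaged maps is proved in \citep{tam,daotam}. The work \citep{zaslavski} obtains global convergence by a trapping argument when the maps have a common fixed point, and \citep{alcantara} gives global and linear convergence results for related proximal and projection methods. Restricting attention to the maps used infinitely often is a familiar device in this area \citep{ekn}.

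Deriving a geometric rate from a descent inequality and a gradient inequality is due to \citet{polyak}; see \citep{karimi} for a modern account. For non-convex problems one usually works with the local Kurdyka--\L{}ojasiewicz inequality \citep{attouch,bolte}, which has been applied to Lloyd-type algorithms in \citep{portales}. Closest in spirit to our argument is \citet[Theorem~3.1]{lipong}, where such a local inequality is transferred from finitely many functions to their pointwise minimum. To use a local inequality, one must first produce limit points and show that the iterates stay near them. The simplification here is to compare the minimum of each recurring quadratic directly with the limiting cost, as in \eqref{eq:key} below. This requires no information about where the iterates are. None of the results cited above is used in our proofs.

\medskip
\noindent\textbf{Organization.}
Sections~\ref{sec:notation}--\ref{sec:alg} recall the setting, objective and algorithm of \citet{ks}. Section~\ref{sec:main} states the results, and Section~\ref{sec:example} works through a small degenerate instance. Convergence of the algorithm is proved in Section~\ref{sec:conv}. Sections~\ref{sec:lloyd} and~\ref{sec:global} treat generalized and global minima as $\rho\to\infty$.

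\section{Notation}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $d(\vz,S)$ for the distance from a point to a set. Datasets are indexed collections, so repeated points count as separate items. A partition is an ordered list of $K$ disjoint parts, which are allowed to be empty.

For a simple undirected graph $G=(V,E)$ with $V=\{1,\dots,M\}$, the neighborhood of $m$ is $\Omega_m$, and the Laplacian $L$ has eigenvalues $0=\lambda_1(L)\le\dots\le\lambda_M(L)$. In a sum over $E$, each edge appears once.

\section{Problem Formulation and Preliminaries}

\subsection{Centralized $K$-Means and Lloyd's Minima}

Let $\calD$ consist of $N\ge1$ points of $\R^p$. For centers $\vz=(\vz^1,\dots,\vz^K)\in\R^{Kp}$ and a partition $\calP=(\calP^1,\dots,\calP^K)$ of $\calD$, put
\[
\calH(\vz,\calP)=\sum_{k=1}^K\sum_{\vy\in\calP^k}\|\vy-\vz^k\|^2,
\qquad
\calF(\vz)=\min_{\calP}\calH(\vz,\calP).
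\]
The minimum value of $\calF$ is denoted by $\calF^*$, and its set of minimizers by $\calZ_g$.

A pair $(\vz,\calP)$ is a \emph{Lloyd's minimum} if each of its two components minimizes $\calH$ when the other is held fixed. Equivalently, $\calP$ assigns every point to a nearest center in $\vz$, and
\begin{equation}\label{eq:centroid}
\sum_{\vy\in\calP^k}(\vz^k-\vy)=0\qquad\text{for all }k.
\end{equation}

\subsection{Distributed Data}

The dataset is divided into local datasets $\calD_1,\dots,\calD_M$, held by agents at the vertices of $G$. We make one standing assumption.

\begin{assumption}\label{ass:graph}
There are $M\ge2$ agents and $G$ is connected.
\end{assumption}

Thus every agent has a neighbor, $\lambda_2(L)>0$, and the kernel of $L$ consists of the constant vectors.

Agent $m$ has centers $\vx_m=(\vx_m^1,\dots,\vx_m^K)$, and we stack these as $\vx\in\R^{MKp}$. A \emph{clustering} $\calC$ consists of a partition $(\calC_m^1,\dots,\calC_m^K)$ of each $\calD_m$. It generates the partition $\calP(\calC)$ of $\calD$ whose $k$-th part is $\bigcup_m\calC_m^k$. There are finitely many clusterings.

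\section{The Multi-Agent $K$-Means Objective}

For $\rho>0$, define
\[
J^\rho(\vx,\calC)=\frac1\rho\sum_{m=1}^M\sum_{k=1}^K\sum_{\vy\in\calC_m^k}\|\vy-\vx_m^k\|^2+\calE(\vx),
\qquad
\calE(\vx)=\sum_{\{m,l\}\in E}\|\vx_m-\vx_l\|^2,
\]
and
\[
Q^\rho(\vx)=\min_{\calC}J^\rho(\vx,\calC),
\qquad
\calU_{\vx}=\{\calC:\ J^\rho(\vx,\calC)=Q^\rho(\vx)\}.
\]
The function $Q^\rho$ is continuous and nonnegative. A clustering lies in $\calU_{\vx}$ exactly when each agent $m$ assigns each of its points to a nearest center in $\vx_m$.

Let $\bmu(\vx,\calC)\in\R^{MKp}$ have the components
\[
\bmu_m^k(\vx,\calC)=\frac{1}{\beta_m^k}\bigg(\frac1\rho\sum_{\vy\in\calC_m^k}\vy+\sum_{l\in\Omega_m}\vx_l^k\bigg),
\qquad
\beta_m^k=\frac{|\calC_m^k|}{\rho}+|\Omega_m|\ \ge1 .
\]
Differentiating $J^\rho$ gives
\begin{equation}\label{eq:grad}
\frac12\nabla_{\vx_m^k}J^\rho(\vx,\calC)
=\frac1\rho\sum_{\vy\in\calC_m^k}(\vx_m^k-\vy)+\sum_{l\in\Omega_m}(\vx_m^k-\vx_l^k)
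=\beta_m^k\big(\vx_m^k-\bmu_m^k(\vx,\calC)\big).
\end{equation}

\begin{definition}[\citealp{ks}]
A \emph{generalized Lloyd's minimum} with parameter $\rho$ is a pair $(\vx,\calC)$ with $\calC\in\calU_{\vx}$ and $\vx=\bmu(\vx,\calC)$.
\end{definition}

\section{The $NK$-means Algorithm}\label{sec:alg}

Fix $\rho>0$, a weight $\alpha$, and any $\vx_0\in\R^{MKp}$. Iteration $t=0,1,\dots$ has two steps.
\begin{enumerate}
\item[(i)] \textbf{Reassign}. Choose any $\calC_{t+1}\in\calU_{\vx_t}$.
\item[(ii)] \textbf{Center update}. Set $\vx_{t+1}=\vx_t-\alpha\vr_t$, where $\vr_t=\vx_t-\bmu(\vx_t,\calC_{t+1})$.
\end{enumerate}
Each agent can carry out its part of both steps from its own data and centers and the centers of its neighbors.

\begin{assumption}\label{ass:alpha}
The weight satisfies $0<\alpha<1$.
\end{assumption}

\citet{ks} require $0<\alpha<d_{\min}/\big(\rho^{-1}\max_m|\calD_m|+\lambda_M(L)\big)$, where $d_{\min}$ is the smallest degree in $G$. The degrees are the diagonal entries of $L$, so $d_{\min}\le\lambda_M(L)$, and their condition implies Assumption~\ref{ass:alpha}. They also assume that $\calD$ has at least $K$ distinct points, which we will not need.

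\section{Main Results}\label{sec:main}

The first theorem compares generalized and classical Lloyd's minima.

\begin{theorem}\label{th:lloyd}
Let Assumption~\ref{ass:graph} hold, let $S\subset\R^p$ be compact, and let $\varepsilon>0$. There is a $\bar\rho$ with the following property. If $(\vx,\calC)$ is a generalized Lloyd's minimum with parameter $\rho\ge\bar\rho$ and all $\vx_m^k$ lie in $S$, then there is a $\vz\in S^K$ such that $(\vz,\calP(\calC))$ is a Lloyd's minimum and $\|\vx_m-\vz\|<\varepsilon$ for all $m$.
\end{theorem}

Taking $S$ to be the convex hull of $\calD$ gives the first theorem of \citet[Section~6]{ks}, in its uniform version. It also gives their corollary that $\calP(\calC)$ is cost-equivalent to a Lloyd's minimum for all large $\rho$.

The second theorem concerns global minimizers. Write $R_0=\max_{\vy\in\calD}\|\vy\|$ and
\[
\eta=\frac{2N}{\rho\lambda_2(L)} .
\]

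\begin{theorem}\label{th:global}
Let Assumption~\ref{ass:graph} hold. For every $\rho>0$, every global minimizer $\vx$ of $Q^\rho$ and every $m$,
\[
\calF(\vx_m)\le(1+\eta)\calF^*\le\calF^*+\frac{2R_0^2N^2}{\rho\lambda_2(L)} .
\]
Moreover, $d(\vx_m,\calZ_g)^2\le\eta\calF^*$ once $\rho$ exceeds a threshold depending only on $\calD$, $K$ and $G$. In particular, $d(\vx_m,\calZ_g)\to0$ as $\rho\to\infty$, uniformly over global minimizers.
\end{theorem}

The corresponding bound of \citet{ks} has $16\sqrt M$ in place of $2$. The third theorem, which is our main concern, is the convergence of the algorithm.

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{ass:graph} and~\ref{ass:alpha} hold and fix $\rho>0$. For every run of the $NK$-means algorithm, $\vx_t$ converges to a point $\bx$, and there is a finite $T$ such that $(\bx,\calC_t)$ is a generalized Lloyd's minimum for all $t\ge T$. In particular, $\calC_t\in\calU_{\bx}$ for all $t\ge T$. Furthermore, $\|\vx_t-\bx\|=O(\theta^t)$ for some $\theta\in(0,1)$ that does not depend on the run.
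\end{theorem}

\subsection{Discussion}

\noindent\textbf{Rate of Convergence}.
\citet{ks} observe that convergence is exponential if the clusterings eventually stop changing. Theorem~\ref{th:conv} removes this proviso. The rate is asymptotic: the time $T$ and the constant in the $O(\cdot)$ may depend on the run, and we give no bound on them.

\medskip
\noindent\textbf{Computing Lloyd's Minima}.
Theorems~\ref{th:lloyd} and~\ref{th:conv} combine into the following guarantee, which holds for any initialization.

\begin{corollary}\label{cor:main}
Let Assumptions~\ref{ass:graph} and~\ref{ass:alpha} hold, and fix $\vx_0$ and $\varepsilon>0$. If $\rho$ is large enough, then every run from $\vx_0$ has the following property. For each sufficiently large $t$, there is a Lloyd's minimum $(\vz,\calP(\calC_t))$ such that every agent's tuple of centers at time $t$ is within $\varepsilon$ of $\vz$.
\end{corollary}

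\section{Illustrative Example}\label{sec:example}

The following instance shows the degeneracies that a proof of Theorem~\ref{th:conv} has to allow. Take two adjacent agents with $\calD_1=\{0,4\}$ and $\calD_2=\{7\}$, and let $K=3$ and $\rho=1$. Start from $\vx_1=(0,0,6)$ and $\vx_2=(0,0,7)$. By induction, the agents' centers at time $t$ are
\[
(0,\,0,\,5+s_t)\quad\text{and}\quad(0,\,0,\,6+s_t),\qquad s_t=(1-\alpha/2)^t .
\]
The points $4$ and $7$ always belong to the third cluster. The point $0$ may go to the first or the second cluster at each step, so $\calC_t$ need never settle. Either choice leaves a cluster empty, so $J^\rho(\cdot,\calC_t)$ always has a whole line of minimizers. However, both of these quadratics have minimum value $3$, which is the limit of $Q^\rho(\vx_t)=3+2s_t^2$. Accordingly, our proof works with minimum values and never tracks minimizers.

\section{Convergence of $NK$-means}\label{sec:conv}

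We first record two inequalities for a fixed clustering. The first is a version of the descent estimate of \citet{ks}. The second is the inequality of \citet{polyak} in the case of a quadratic function.

\begin{lemma}\label{lm:quad}
Let Assumptions~\ref{ass:graph} and~\ref{ass:alpha} hold, fix $\rho>0$, and put $c=2\alpha(1-\alpha)$. There is a $\kappa\ge1$ such that, for all $\vx$ and $\calC$, the vector $\vr=\vx-\bmu(\vx,\calC)$ satisfies
\begin{align}
J^\rho(\vx,\calC)-J^\rho(\vx-\alpha\vr,\calC)&\ge c\|\vr\|^2,\label{eq:descent}\\
J^\rho(\vx,\calC)-\min J^\rho(\cdot,\calC)&\le\kappa\|\vr\|^2.\label{eq:gap}
\end{align}
\end{lemma}

\begin{proof}
Fix $\calC$, and let $2A$ be the Hessian of the quadratic polynomial $f=J^\rho(\cdot,\calC)$. Let $B$ be the diagonal matrix that multiplies block $(m,k)$ by $\beta_m^k\ge1$. Then \eqref{eq:grad} reads $\nabla f(\vx)=2B\vr$. Since $\|\vu_m-\vu_l\|^2\le2\|\vu_m\|^2+2\|\vu_l\|^2$, every $\vu$ satisfies
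\[
0\le\vu^\top A\vu=\frac1\rho\sum_{m,k}|\calC_m^k|\,\|\vu_m^k\|^2+\calE(\vu)\le2\,\vu^\top B\vu .
\]
Hence
\[
f(\vx)-f(\vx-\alpha\vr)=2\alpha\,\vr^\top B\vr-\alpha^2\,\vr^\top A\vr\ge c\,\vr^\top B\vr\ge c\|\vr\|^2 .
\]

A nonnegative quadratic polynomial attains its minimum, as one sees by diagonalizing its Hessian. Let $\vv$ minimize $f$ and put $\vu=\vx-\vv$, so that $A\vu=\frac12\nabla f(\vx)=B\vr$. The matrix $A$ is nonzero because $G$ has an edge. If $\sigma$ is its smallest positive eigenvalue, then each eigenvalue $\lambda$ satisfies $\lambda\le\lambda^2/\sigma$, and so
\[
f(\vx)-f(\vv)=\vu^\top A\vu\le\sigma^{-1}\|A\vu\|^2\le\sigma^{-1}\|B\|^2\|\vr\|^2 .
\]
Choose $\kappa\ge1$ to be at least $\sigma^{-1}\|B\|^2$ for each of the finitely many clusterings.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:conv}}]
Put $q_t=Q^\rho(\vx_t)=J^\rho(\vx_t,\calC_{t+1})$. Since $q_{t+1}\le J^\rho(\vx_{t+1},\calC_{t+1})$, inequality \eqref{eq:descent} gives
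\begin{equation}\label{eq:drop}
c\|\vr_t\|^2\le q_t-q_{t+1}.
\end{equation}
Thus $q_t$ decreases to a limit $q\ge0$.

Call a clustering $\calC$ \emph{recurrent} if $\calC_{t+1}=\calC$ for infinitely many $t$. At each such time, $\min J^\rho(\cdot,\calC)\le q_t$. Therefore
\begin{equation}\label{eq:key}
\min J^\rho(\cdot,\calC)\le q\qquad\text{for every recurrent }\calC.
\end{equation}
As there are finitely many clusterings, there is a $T$ such that $\calC_t$ is recurrent for all $t\ge T$. For these $t$, inequalities \eqref{eq:key}, \eqref{eq:gap} and \eqref{eq:drop} give, in turn,
\[
q_t-q\ \le\ q_t-\min J^\rho(\cdot,\calC_{t+1})\ \le\ \kappa\|\vr_t\|^2\ \le\ \frac{\kappa}{c}\,(q_t-q_{t+1}).
\]
That is, $q_{t+1}-q\le\theta^2(q_t-q)$ with $\theta=\sqrt{1-c/\kappa}\in(0,1)$. By \eqref{eq:drop} again, $c\|\vr_t\|^2\le q_t-q=O(\theta^{2t})$. The steps $\vx_{t+1}-\vx_t=-\alpha\vr_t$ thus have length $O(\theta^t)$. Summing them shows that $\vx_t$ converges to some $\bx$, with $\|\vx_t-\bx\|=O(\theta^t)$.

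Finally, let $\calC$ be recurrent. For infinitely many $t$ we have $J^\rho(\vx_t,\calC)=Q^\rho(\vx_t)$ and $\vx_t-\bmu(\vx_t,\calC)=\vr_t$. Letting $t\to\infty$ along these times gives $\calC\in\calU_{\bx}$ and $\bx=\bmu(\bx,\calC)$. This applies to $\calC=\calC_t$ for every $t\ge T$.
\end{proof}

\section{Generalized Minima and Lloyd's Minima}\label{sec:lloyd}

The next proof is the usual limiting argument for a quadratic penalty \citep{bertsekas}, and the summation over agents comes from \citet{ks}. Fixing the clustering along a subsequence makes their consensus estimate and hemicontinuity lemma unnecessary.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lloyd}}]
If the theorem fails, there are counterexamples $(\vx^{(j)},\calC^{(j)})$ with parameters $\rho_j\to\infty$. Pass to a subsequence on which $\calC^{(j)}$ is a fixed clustering $\calC$ and $\vx^{(j)}$ converges to some $\vx$. Write $\calP=\calP(\calC)$. By \eqref{eq:grad},
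\begin{equation}\label{eq:stationary}
\frac1{\rho_j}\sum_{\vy\in\calC_m^k}\big(\vx_m^{(j),k}-\vy\big)+\sum_{l\in\Omega_m}\big(\vx_m^{(j),k}-\vx_l^{(j),k}\big)=0
\qquad\text{for all }m,k.
\end{equation}
Letting $j\to\infty$ gives $(L\otimes I_{Kp})\vx=0$, so all the $\vx_m$ equal a single $\vz\in S^K$.

Now sum \eqref{eq:stationary} over $m$. The neighbor terms cancel in pairs. Multiplying what remains by $\rho_j$ and letting $j\to\infty$ gives \eqref{eq:centroid}. For $\vy\in\calC_m^k$ and any $k'$, the inequality $\|\vy-\vx_m^{(j),k}\|\le\|\vy-\vx_m^{(j),k'}\|$ also passes to the limit, so $\calP$ assigns every point to a nearest center in $\vz$. Hence $(\vz,\calP)$ is a Lloyd's minimum. Since $\vx_m^{(j)}\to\vz$ for all $m$, the pair $(\vx^{(j)},\calC)$ is not a counterexample for large $j$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
Let $S$ be the convex hull of the data and the initial centers. It is compact and does not depend on $\rho$. Each new center is a convex combination of data points and old centers, so all centers, and their limits, lie in $S$. Apply Theorem~\ref{th:lloyd} with $\varepsilon/2$ to the pairs $(\bx,\calC_t)$, $t\ge T$, provided by Theorem~\ref{th:conv}, and take $t$ so large that $\|\vx_t-\bx\|<\varepsilon/2$.
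\end{proof}

\section{Global Minima}\label{sec:global}

The following comparison holds at every $\vx$. It therefore avoids any need to locate global minimizers in the convex hull of the data or to rule out empty clusters.

\begin{lemma}\label{lm:compare}
Let Assumption~\ref{ass:graph} hold. For all $\rho>0$, $\vx$, $\calC$ and $m$,
\[
\calH(\vx_m,\calP(\calC))\le(1+\eta)\,\rho J^\rho(\vx,\calC).
\]
\end{lemma}

\begin{proof}
Let $\bar\vx$ be the average of $\vx_1,\dots,\vx_M$. By the variational characterization of $\lambda_2(L)$, for every $l$,
\[
\|\vx_l-\vx_m\|^2\le2\sum_{i=1}^M\|\vx_i-\bar\vx\|^2\le\frac{2\calE(\vx)}{\lambda_2(L)}=\frac{\eta\rho\,\calE(\vx)}{N}.
\]
For $\vy\in\calC_l^k$, the triangle and Cauchy--Schwarz inequalities then give
\[
\frac{\|\vy-\vx_m^k\|^2}{1+\eta}
\le\|\vy-\vx_l^k\|^2+\frac{\|\vx_l^k-\vx_m^k\|^2}{\eta}
\le\|\vy-\vx_l^k\|^2+\frac{\rho\,\calE(\vx)}{N}.
\]
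Summing over the $N$ data points proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:global}}]
Take $\calC\in\calU_{\vx}$ and write $\calP=\calP(\calC)$. Giving every agent the same minimizer of $\calF$ shows that $\rho J^\rho(\vx,\calC)=\rho\min Q^\rho\le\calF^*$. By Lemma~\ref{lm:compare},
\begin{equation}\label{eq:global}
\calF(\vx_m)\le\calH(\vx_m,\calP)\le(1+\eta)\calF^* .
\end{equation}
Since $\calF^*\le\calF(0)\le NR_0^2$, the cost bound follows.

Let $\vz^k$ be the mean of $\calP^k$ if this part is nonempty, and let $\vz^k=\vx_m^k$ otherwise. Then $\calH(\vz,\calP)$ equals $h(\calP):=\min\calH(\cdot,\calP)$, and expanding the squares gives
\[
\calH(\vx_m,\calP)=h(\calP)+\sum_k|\calP^k|\,\|\vx_m^k-\vz^k\|^2\ge h(\calP)+\|\vx_m-\vz\|^2 .
\]
Together with \eqref{eq:global}, this yields
\[
\big(h(\calP)-\calF^*\big)+\|\vx_m-\vz\|^2\le\eta\calF^* .
\]
The function $h-\calF^*$ is nonnegative and takes finitely many values. For large $\rho$, the number $\eta\calF^*$ is smaller than every positive one of them, which forces $h(\calP)=\calF^*$. Then $\calF(\vz)\le\calH(\vz,\calP)=\calF^*$, so $\vz\in\calZ_g$ and $d(\vx_m,\calZ_g)^2\le\eta\calF^*$.
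\end{proof}

\section{Conclusions}

We have given elementary proofs of the guarantees of \citet{ks} for the $NK$-means algorithm. Each iteration closes a fixed fraction of the gap between the current cost and the minimum of the current quadratic. After finitely many iterations that minimum is at most the limiting cost, and geometric convergence follows. Two questions not addressed here are how long this initial phase can last, and whether an equally direct argument exists for the general convex losses of \citet{armacki24}.

\section*{Appendix A}

\noindent\textbf{List of Symbols.}
\begin{itemize}
\item $M$, $N$, $K$: the numbers of agents, data points and clusters
\item $\calH$, $\calF$: the centralized cost, before and after minimizing over partitions
\item $J^\rho$, $Q^\rho$: the multi-agent cost, before and after minimizing over clusterings
\item $\calE$: the penalty for disagreement between neighbors
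\item $\calU_{\vx}$: the nearest-center clusterings for $\vx$
\item $\calP(\calC)$: the partition of the joint data generated by $\calC$
\item $\calF^*$, $\calZ_g$: the minimum value and the set of minimizers of $\calF$
\end{itemize}

\end{document}
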